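\documentclass{article}
\usepackage{amssymb,amsmath,geometry,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Backward error analysis and the escape from saddle points: A phase retrieval criterion for stochastic coordinate descent and its variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic coordinate descent belongs to a family of methods that replace the gradient by an unbiased random orthogonal projection of it. Their noise vanishes at critical points, so it may or may not help them to pass a saddle. We show that this is decided by a nondegeneracy property of the modified equation, which holds exactly when the projections do phase retrieval. We consider $C^3$ objectives that are bounded below and have a bounded, Lipschitz Hessian, non-critical starting points, and small enough stepsizes. If the property holds, the method almost surely avoids all strict saddles. With a suitable stepsize it reaches an $\eps$-second-order stationary point in $\widetilde O(\eps^{-2})$ expected iterations as $\eps\to0$, with no added noise. If the property fails, as it does for coordinate descent, the method can converge to a strict saddle, and can need $\exp(c\eps^{-1/4})$ iterations from every point of a unit ball. For steps along single directions in $\R^d$, the least number of directions with the property is $2d-1$, and a fixed set of $O(d)$ directions gives the rate $\widetilde O(d\eps^{-2})$.
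\end{abstract}

\section{Introduction}

A modified equation is most informative when it separates methods that a first-order analysis treats as equal. For stochastic optimization, such equations were developed in \cite{LTE19}. Di Giovacchino, Higham and Zygalakis \cite{DHZ23} computed the modified stochastic differential equation (SDE) of stochastic coordinate descent. They found that its noise scales with the gradient, and concluded that the minimizer of a strongly convex objective remains mean-square stable, under further conditions on the objective and the stepsize.

We ask what this noise does at a saddle point. Ideally it would destabilize every saddle from every starting point. The method would then have the benefit of injected noise while still decreasing the objective at each step. We determine exactly when this happens for the iterations
\[
x_{n+1}=x_n-\eta P_n\nabla F(x_n),
\]
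where the $P_n$ are i.i.d.\ orthogonal projections of rank $m$ whose mean is a multiple of the identity. For given $m$ and $\eta$, all these methods have the same modified drift and the same total noise intensity. They differ in the directions that the noise cannot reach. The deciding condition is that the possible values of $P_n$ \emph{do phase retrieval}: the lengths of the projections of a vector determine that vector up to sign.

Under the smoothness conditions of Assumptions~\ref{as:L} and \ref{as:rho}, and for non-critical starting points, we prove the following.
\begin{itemize}
\item Proposition~\ref{prop:equiv} and Theorem~\ref{thm:sde}: phase retrieval is equivalent to nondegeneracy of the modified SDE along level sets. It implies that the SDE avoids saddles whose negative curvature exceeds a given size, once the stepsize is small enough.
\item Theorem~\ref{thm:avoid}: under phase retrieval and for $\eta<1/L$, the algorithm almost surely avoids all strict saddles, including degenerate and non-isolated ones.
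\item Theorem~\ref{thm:main}, our main result: under phase retrieval, for small $\eps$ and a suitable stepsize, the algorithm finds an $\eps$-second-order stationary point in $\widetilde O((d/m)\eps^{-2})$ expected iterations. The constant depends on a quantitative form of the condition. It is independent of $d$ for a suitable fixed set of $O(d)$ directions.
\item Theorem~\ref{thm:lower}: without phase retrieval all three conclusions fail. In particular, for $\eta\le1/L$ the algorithm can need $\exp(c\eps^{-1/4})$ iterations from every point of a unit ball.
\end{itemize}

Section~\ref{sec:pre} recalls modified equations and earlier work on saddle points, and treats a planar example. Section~\ref{sec:opt} introduces the algorithms and tests the criterion on several of them. The four theorems are proved in Section~\ref{sec:main}, with one estimate deferred to the Appendix. Section~\ref{sec:disc} lists some remaining questions.

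\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$ and $\norm{\cdot}$ is the Euclidean norm or its operator norm. We write $\log_+=\max(\log,0)$, and $\widetilde O$ hides logarithmic factors. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{Backward Error Analysis and Stochastic Optimization}

Let $\widehat\nabla F$ be an unbiased estimator of $\nabla F$ with covariance matrix $\Sigma$. On bounded time intervals, and for sufficiently regular data, the iteration $x_{n+1}=x_n-h\widehat\nabla F(x_n)$ approximates
\begin{equation}\label{eq:mod}
dX=-\nabla\Big(F+\frac h4\norm{\nabla F}^2\Big)(X)\,dt+\sqrt h\,G\,dW,\qquad GG^T=\Sigma,
\end{equation}
to weak order two \cite{DHZ23,LTE19}. This estimate does not transfer statements about the limit $t\to\infty$. We will therefore analyze the SDE and the iteration separately.

\subsubsection{An Application to a Planar Saddle}

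Let $F(x)=\frac12(x_1^2-x_2^2)$ and $\widehat\nabla F=2uu^T\nabla F$, where $u$ is a random unit vector. If $u$ is a uniformly chosen coordinate vector, then \eqref{eq:mod} reads
\[
dX_1=-(1+\tfrac h2)X_1\,dt+\sqrt h\,X_1\,dW,\qquad dX_2=(1-\tfrac h2)X_2\,dt+\sqrt h\,X_2\,dW.
\]
The line $X_2=0$ is invariant, and solutions on it converge to the saddle. If instead $u$ is chosen from three directions at angles of $60$ degrees, then $\Sigma=\frac12\norm{\nabla F}^2I$. The drift and the trace of $\Sigma$ are unchanged, but the noise now moves the solution off that line. We will see that this difference persists for general objectives and for the discrete iterations.

\subsection{Saddle Points}

A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. When the Hessian is $\rho$-Lipschitz, we call $x$ an $\eps$-second-order stationary point, or briefly \emph{$\eps$-stationary}, if
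\[
\norm{\nabla F(x)}\le\eps,\qquad \lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\eps}.
\]
We write $\tau_\eps$ for the index of the first $\eps$-stationary iterate.

Gradient descent and cyclic coordinate descent avoid strict saddles from almost every starting point \cite{Lee19}, but gradient descent may take exponentially long to pass them \cite{Du17}. Noise that stays bounded below near a saddle prevents convergence to it \cite{Pe90}; see \cite{HLLL19} for a study of escape through the diffusion approximation. With added isotropic noise, gradient descent finds an $\eps$-stationary point using $\widetilde O(\eps^{-2})$ full gradients \cite{Jin21}. Ren, Tang and Li \cite{RTL23} use finite differences along Gaussian directions, again with added noise, and need $\widetilde O(d\eps^{-5/2})$ function values.

The closest work concerns unperturbed stochastic coordinate descent. Chen, Li and Lu \cite{CLL23} prove avoidance from every starting point that is not itself a saddle. They require random stepsizes, nondegenerate saddles, and a condition on the unstable subspace, which they verify when the Hessian has no zero off-diagonal entry. Chen, Li and Li \cite{CLL25} allow a fixed stepsize, for nondegenerate saddles and almost every starting point. Neither paper gives a complexity bound, and \cite[Remark 3.5]{CLL23} anticipates an exponential worst case.

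\section{Stochastic Optimization Algorithms}\label{sec:opt}

\subsection{Random Projections of the Gradient}

Let $P$ be a random orthogonal projection of rank $m$ in $\R^d$ with
\[
\E P=\theta I,\qquad \theta=m/d,
\]
and let $\mathcal P$ be the support of its law. The estimator $\theta^{-1}P\nabla F$ is unbiased. With independent copies $P_n$ of $P$ it gives
\begin{equation}\label{eq:alg}
x_{n+1}=x_n-\eta P_n\nabla F(x_n),\qquad h=\theta\eta.
\end{equation}
The starting point is deterministic, and we write $g_n=\nabla F(x_n)$. For $m=1$ we have $P=uu^T$ with a unit vector $u$, and a step costs one directional derivative.

The covariance in \eqref{eq:mod} is $\Sigma(\nabla F(X))$, where
\begin{equation}\label{eq:Sigma}
\Sigma(g)=\theta^{-2}\,\E[Pgg^TP]-gg^T.
\end{equation}
For a uniformly chosen coordinate this is the matrix found in \cite{DHZ23}. The stability argument there uses only its trace, which equals $(\theta^{-1}-1)\norm g^2$ for every law of $P$. Expanding the entries of $\theta^{-1}P-I$ in finitely many orthonormal random variables gives a factorization $\Sigma(g)=G(g)G(g)^T$ with $G$ linear in $g$. We use this factor in \eqref{eq:mod}.

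\begin{proposition}\label{prop:equiv}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal P$ does phase retrieval: if $\norm{Px}=\norm{Py}$ for all $P\in\mathcal P$, then $x=\pm y$.
\item[(ii)] There are no nonzero vectors $a,b$ with $a^TPb=0$ for all $P\in\mathcal P$.
\item[(iii)] For every $g\ne0$, the matrix $\Sigma(g)$ is positive definite on $g^\perp$.
\item[(iv)] There are $\kappa,p\in(0,1]$ such that
\begin{equation}\label{eq:sb}
\Prob\big(|a^TPb|\ge\kappa\theta\big)\ge p\quad\text{for all unit vectors }a,b.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The identity $\norm{Px}^2-\norm{Py}^2=(x-y)^TP(x+y)$ shows that (i) and (ii) are equivalent. A pair that violates (ii) is orthogonal, because $\E P=\theta I$. For $a\perp b$ we have $a^T\Sigma(b)a=\theta^{-2}\E(a^TPb)^2$, so (ii) and (iii) are equivalent. Clearly (iv) implies (ii). If (ii) holds, compactness gives $\E(a^TPb)^2\ge2s>0$ for all unit vectors $a,b$. Since $|a^TPb|\le1$, it follows that $\Prob((a^TPb)^2\ge s)\ge s$.
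\end{proof}

The equivalence of (i) and (ii) is known \cite{BCE06,Ed17}, as is the count $2d-1$ below \cite{BCE06}.

\subsection{Stochastic Coordinate Descent and Variants}

\begin{proposition}\label{prop:ex}
In (b)--(e) let $m=1$.
\begin{enumerate}
\item[(a)] Coordinate projections, of any rank, do not do phase retrieval.
\item[(b)] Neither do the random sign directions $u\in\{\pm d^{-1/2}\}^d$.
\item[(c)] The least number of directions in an unbiased method that does phase retrieval is $2d-1$.
\item[(d)] The uniform law on the $d^2$ directions $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, satisfies \eqref{eq:sb} with $\kappa=2^{-1/2}$ and $p=d^{-2}$.
\item[(e)] There are absolute constants $k$ and $\kappa$ with the following property. Draw $k$ independent uniformly random orthonormal bases. With probability at least $1-e^{-d}$, the uniform law on these $kd$ directions satisfies \eqref{eq:sb} with $p=1/2$.
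\end{enumerate}
\end{proposition}
\begin{proof}
For (a) take $a=e_1$, $b=e_2$. For (b) take $a=e_1+e_2$, $b=e_1-e_2$.

(c) At most $2d-2$ directions can be split into two families, neither of which spans. Take $a$ orthogonal to one and $b$ to the other. Conversely, let $\omega$ run from $-(d-1)/2$ to $(d-1)/2$ in unit steps, and set
\[
u_j=d^{-1/2}\big(e^{2\pi\mathrm i j\omega/(2d-1)}\big)_\omega,\qquad 1\le j\le 2d-1.
\]
These are unit vectors of the real $d$-dimensional space $\{z:z_{-\omega}=\bar z_\omega\}$. Summing geometric series shows that their uniform law is unbiased. Any $d$ of them are independent, by the Vandermonde determinant. Hence at most $2d-2$ of them are orthogonal to one of two given nonzero vectors.

(d) The projections sum to $dI$, so the law is unbiased. The matrix $M=(ab^T+ba^T)/2$ has Frobenius norm at least $2^{-1/2}$, so some entry has modulus at least $2^{-1/2}/d$. Each entry is either a value of $u^TMu=a^TPb$ or half the difference of two such values.

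(e) This is the usual net argument from convex geometry \cite{MS86}. Let $\psi$ equal $1$ on $[-s,s]$, vanish outside $[-2s,2s]$, and be linear in between. Let $\Phi(a)$ be the average of $\psi(\sqrt d\,u^Ta)$ over the $kd$ directions. For a small absolute $s$ we have $\E\Phi(a)\le1/8$ for every unit vector $a$. The average over one basis is an $s^{-1}$-Lipschitz function of the coordinates of $a$ in that basis, and these are uniform on the sphere. Concentration on the sphere and independence give $\Prob(\Phi(a)>3/16)\le e^{-cs^2kd}$. The function $\Phi$ is $s^{-1}$-Lipschitz, and the sphere has an $s/16$-net of at most $(48/s)^d$ points. So for large $k$ we have $\Phi\le1/4$ everywhere, with the stated probability. In that case at least half of the directions have both $|u^Ta|$ and $|u^Tb|$ above $s/\sqrt d$, and we take $\kappa=s^2$.
\end{proof}

\section{Backward Error Analysis near Saddle Points}\label{sec:main}

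The following two conditions are in force throughout this section.

\begin{ass}\label{as:L}
The function $F$ is $C^3$ and bounded below. There is $L>0$ such that
\[
\nabla^2F(x)\succeq-LI,\qquad P\,\nabla^2F(x)\,P\preceq LP,\qquad\text{for all }x\in\R^d,\ P\in\mathcal P.
\]
\end{ass}
\begin{ass}\label{as:rho}
There is $\rho>0$ such that $\norm{\nabla^2F(x)-\nabla^2F(y)}\le\rho\norm{x-y}$ for all $x,y\in\R^d$.
\end{ass}

\begin{remark}
The matrix inequalities hold if $\nabla F$ is $L$-Lipschitz. As is customary for coordinate methods \cite{N12}, we bound the positive curvature only along the sampled subspaces.
\end{remark}

\begin{lemma}\label{lem:basic}
Let $H$ be a value of $\nabla^2F$, or an average of such values. Then $\norm H\le2L/\theta$. If $\eta L<1$, then for $P\in\mathcal P$ and $g\in\R^d$,
\begin{equation}\label{eq:inv}
\norm{(I-\eta HP)g}\ge\theta\,\frac{1-\eta L}{1+\eta L}\,\norm g,
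\end{equation}
and the iterates satisfy
\begin{equation}\label{eq:desc}
F(x_{n+1})\le F(x_n)-\tfrac\eta2\norm{P_ng_n}^2.
\end{equation}
If, in addition, $\sigma\le T_0$ is a stopping time and $hT_0\ge\eta$, then
\begin{equation}\label{eq:loc}
\E\max_{n\le\sigma}\norm{x_n-x_0}^2\le20\,hT_0\,\E[F(x_0)-F(x_\sigma)].
\end{equation}
\end{lemma}
\begin{proof}
Put $M=H+LI\succeq0$. Then $\norm{M^{1/2}PM^{1/2}}=\norm{PMP}\le2L$, and averaging gives $\theta M\preceq2LI$. This bounds $\norm H$.

If $g'=(I-\eta HP)g$, then $Pg'=(I-\eta PHP)Pg$, so $\norm{Pg}\le\norm{g'}/(1-\eta L)$. Inserting this in $g=g'+\eta HPg$ gives \eqref{eq:inv}. Taylor's formula gives \eqref{eq:desc}.

Finally, write $x_n-x_0=-h\sum_{k<n}g_k-\sum_{k<n}(\eta P_k-hI)g_k$. By the Cauchy--Schwarz and Doob inequalities, the left side of \eqref{eq:loc} is at most $2(hT_0+4\eta)\,h\,\E\sum_{k<\sigma}\norm{g_k}^2$. By \eqref{eq:desc}, $h\,\E\sum_{k<\sigma}\norm{g_k}^2\le2\,\E[F(x_0)-F(x_\sigma)]$.
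\end{proof}

We have $g_{n+1}=(I-\eta\bar H_nP_n)g_n$, where $\bar H_n$ is the average Hessian along the step. So \eqref{eq:inv} shows that the iterates never reach a critical point unless they start at one, and that
\begin{equation}\label{eq:drop}
\norm{g_{n+1}}\ge\theta\norm{g_n}/3\qquad\text{if }\eta L\le1/2.
\end{equation}

\subsection{The Modified Equation}

The coefficients of \eqref{eq:mod} are locally Lipschitz with linear growth, so there is a unique global solution.

\begin{theorem}\label{thm:sde}
Suppose that $\mathcal P$ does phase retrieval, and let $\gamma>0$. There is $h_0>0$, depending only on $\gamma$, $L$ and the law of $P$, with the following property. If $0<h\le h_0$ and $\nabla F(X(0))\ne0$, then almost surely the solution of \eqref{eq:mod} does not converge to a critical point with $\lambda_{\min}(\nabla^2F)\le-\gamma$.
\end{theorem}
\begin{proof}
We construct a Lyapunov function with a radial and an angular part, in the manner of Khasminskii \cite{Kh12}. In this proof constants may depend on $\gamma$, $L$ and the law of $P$.

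Let $x_\star$ be such a critical point, with Hessian $H$. Apply It\^o's formula to $g=\nabla F(X)$, freeze the Hessian at $H$, and omit a drift term of size $O(\norm g^2)$. This leaves the generator
\[
\mathcal A=-\big((H+\tfrac h2H^2)g\big)\cdot\nabla+\tfrac h2\,H\Sigma(g)H:\nabla^2 .
\]
Divide $(-\gamma,-\gamma/2)$ into $d$ equal open intervals. One of them contains no eigenvalue of $H$. Let $\Pi$ be the spectral projection for the eigenvalues to its left, and put $y=\norm{\Pi g}^2/\norm g^2$. By homogeneity we may compute on $\norm g=1$, where
\[
\norm{\nabla y}^2=4y(1-y),\qquad \nabla^2y=2\Pi+O(\sqrt y).
\]
For small $h$, the spectral gap shows that the drift contributes at least $\omega y(1-y)$ to $\mathcal Ay$, with $\omega=\gamma/(2d)$. If $v$ is a unit eigenvector for $\lambda_{\min}(H)$, then \eqref{eq:Sigma} and \eqref{eq:sb} give
\[
\mathrm{Tr}(\Pi H\Sigma(g)H)\ge\gamma^2v^T\Sigma(g)v\ge\gamma^2(\kappa^2p-y).
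\]
Absorbing the $O(\sqrt y)$ term by Young's inequality, we get $\mathcal Ay\ge\omega y(1-y)+ch-Chy$. Hence, for any $M>0$,
\begin{equation}\label{eq:ang}
\mathcal A\log(y+Mh)\ge\frac1{y+Mh}\Big[y\Big(\omega(1-y)-Ch-\frac{Ch}{y+Mh}\Big)+ch\Big].
\end{equation}

Next, $\mathcal A\log\norm g=-g^THg+O(h)$. For small $h$ this is always at least $-C$, and it is at least $\gamma/4$ when $y\ge1-\zeta$, for a suitable $\zeta\in(0,1/2)$. Take $M=4C/(\omega\zeta)$ and $h$ small. For $y\le1-\zeta$, the right side of \eqref{eq:ang} is at least $c'=\min(\omega\zeta/2,c/M)$. For $y\ge1-\zeta$ it is at least $-3Ch$. Therefore
\[
V(g)=\log\norm g+\frac{C+1}{c'}\log(y+Mh)
\]
satisfies $\mathcal AV\ge\min(1,\gamma/8)$ for $h\le h_0$.

Fix such an $h$. The first and second derivatives of $V$ are $O(\norm g^{-1})$ and $O(\norm g^{-2})$. So the terms that we neglected tend to zero as $X\to x_\star$, and $V(\nabla F(X))$ has drift bounded below by a positive constant on some open ball around $x_\star$. On bounded sets of $X$, the drift and diffusion coefficients of $\log\norm g$ are bounded, so $g$ never vanishes. Since $V$ is bounded above on the ball, It\^o's formula shows that the exit time has finite mean from each non-critical point.

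Countably many such balls cover all the critical points in question. A path converging to one of these points would stay in one ball from some integer time on. By the Markov property this has probability zero.
\end{proof}

\subsection{Application to the Discrete Iteration}

The next theorem gives the same conclusion for the algorithm. It also records what survives for two classes of methods that may fail the criterion.

\begin{theorem}\label{thm:avoid}
Let $0<\eta<1/L$ and $\nabla F(x_0)\ne0$. Almost surely, the iterates \eqref{eq:alg} do not converge to
\begin{enumerate}
\item[(a)] any strict saddle, if $\mathcal P$ does phase retrieval;
\item[(b)] any strict saddle with nonsingular Hessian, if $m=1$ and the directions cannot be split into two nonempty mutually orthogonal families;
\item[(c)] any strict saddle whose Hessian has a connected graph of nonzero off-diagonal entries, if $P$ projects onto a uniformly chosen set of $m<d$ coordinates.
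\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_\star$ be such a saddle, with Hessian $H$. We first claim that every nonzero subspace $W$ with $HPW\subseteq W$ for all $P\in\mathcal P$ contains the range of $H$.

In case (a), the vectors $Pg$ span $\R^d$ for each $g\ne0$, by Proposition~\ref{prop:equiv}(ii). In case (b), let $W'$ be the span of the directions that are not orthogonal to $W$. Then $HW'\subseteq W$, and $W\subseteq W'$ by unbiasedness. Since $H$ is nonsingular, $W=W'$. Any remaining direction would be orthogonal to $W'$, so there is none, and $W=\R^d$. In case (c), the projections span all diagonal matrices. So $He_i\in W$ whenever some vector of $W$ has a nonzero $i$th entry, and connectedness proves the claim.

The matrices $M_k=I-\eta HP_k$ are i.i.d., and they and their inverses are bounded, by Lemma~\ref{lem:basic}. For such matrices, the theorem of Furstenberg and Kifer \cite{FK83} provides deterministic subspaces $\R^d=W_0\supsetneq\dots\supsetneq W_\ell\supsetneq W_{\ell+1}=\{0\}$, invariant under almost every $M_k$, and numbers $\beta_0>\dots>\beta_\ell$, such that
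\[
n^{-1}\log\norm{M_{n-1}\cdots M_0\,g}\to\beta_i\quad\text{almost surely, for each }g\in W_i\setminus W_{i+1}.
\]
The convergence also holds in mean, by boundedness.

We show that $\beta_\ell>0$ by an energy argument of the kind used in \cite{CLL23,Lee19}. Choose $z_0$ with $z_0^THz_0<0$. By the claim, $Hz_0\in W_\ell$. Put $z_{k+1}=(I-\eta P_kH)z_k$, so that $Hz_{k+1}=M_kHz_k$, and let $Q_k=-z_k^THz_k$. If $\mu$ is the least modulus of a negative eigenvalue of $H$, then
\[
Q_{k+1}\ge Q_k+\eta\norm{P_kHz_k}^2,\qquad 0<\mu Q_k\le\norm{Hz_k}^2.
\]
Since $\log(1+\eta\mu s)\ge s\log(1+\eta\mu)$ for $s\in[0,1]$, we get $\E\log(Q_{k+1}/Q_k)\ge\theta\log(1+\eta\mu)$. Hence $\beta_\ell>0$.

For each unit vector $g$ there is therefore an $n(g)$ with $\E\log\norm{M_{n(g)-1}\cdots M_0\,g}>2$. By continuity and compactness we may take $n(\cdot)$ bounded and measurable. Over a bounded number of steps, $\bar H_k\to H$ uniformly as $x_0\to x_\star$. So there is an open ball around $x_\star$ in which each non-critical $x_0$ satisfies
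\[
\E\log\norm{g_n}\ge\log\norm{g_0}+1,\qquad n=n(g_0/\norm{g_0}).
\]
Repeat these blocks of steps until one ends outside the ball. Up to that time $\log\norm{g_k}$ is bounded above, so the expected number of blocks is finite. A countable covering completes the proof, as in Theorem~\ref{thm:sde}.
\end{proof}

\begin{remark}
Part (b) applies to the $d+1$ vertices of a regular simplex. Thus $d+1$ directions suffice for nondegenerate saddles, whereas $2d-1$ are needed for all strict saddles, by Proposition~\ref{prop:ex}(c) and Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Escape Times}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0,C>0$ such that the following holds. Assume \eqref{eq:sb} and $\nabla F(x_0)\ne0$. Let $\eps>0$ satisfy $\gamma_0:=\sqrt{\rho\eps}\le\kappa L$, and choose
\begin{equation}\label{eq:par}
\chi\ge\frac{C_0}p\log\frac{2dL}{p\gamma_0},\qquad \eta=\frac{c_0\,p}{L\chi^2}.
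\end{equation}
Then the iteration \eqref{eq:alg} satisfies $\E\tau_\eps\le\mathcal N$, where
\[
\mathcal N=C\,\frac{dL}m\left(\frac{\chi^6}{p^3}\,\frac{F(x_0)-\inf F}{\eps^2}+\frac{\chi^2}{p^2\sqrt{\rho\eps}}\,\log_+\frac\eps{\norm{\nabla F(x_0)}}\right).
\]
Moreover, the expected number of indices $n\le e^{\chi/2}$ for which $x_n$ is not $4\eps$-stationary is at most $\mathcal N$.
\end{theorem}

Comparing two coupled trajectories, and converting displacement into descent as in \eqref{eq:loc}, are ideas from \cite{Jin21}. That argument separates the trajectories exactly along an eigenvector of the Hessian, which a finite set of directions does not allow. We instead compare a trajectory with the one obtained by \emph{deleting its first step}. The later steps determine a direction of greatest expansion, and \eqref{eq:sb} ensures that the deleted step has a component along it. A related independence argument, with random stepsizes, appears in \cite{CLL23}. Two difficulties remain. That component may be a small part of the step, so the nonlinear error must be controlled sharply. Also, a failed attempt to escape may leave the gradient, and hence the noise, much smaller than before.

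For the rest of this subsection we assume the hypotheses of the theorem. Small absolute constants $c_1,c_2,c_0$ are fixed first, and $C_0$ last. Put $\Gamma=d\chi/(\kappa p\eta\gamma_0)$. Since $1/\kappa\le L/\gamma_0$, we have $\Gamma\le c_0^{-1}(p\chi)^3e^{5p\chi/C_0}$. So for large $C_0$,
\begin{equation}\label{eq:Gamma}
\max\{d,\,6/(c_1c_2)\}\le\Gamma,\qquad\Gamma^3\le e^{p\chi/64}.
\end{equation}

Let $H$ be a value of the Hessian with $\lambda_{\min}(H)=-\gamma\le-\gamma_0$. Define
\begin{equation}\label{eq:T}
w=1+h\gamma,\qquad T=\lceil\chi/\log w\rceil,\qquad t=hT.
\end{equation}
Then $e^\chi\le w^T\le2e^\chi$ and $\chi\le\gamma t\le2\chi$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:lin}
Let $z_0$ be deterministic with $z_0^THz_0\le L\norm{z_0}^2$, let $f\ge0$, and for $0\le k<T$ let
\begin{equation}\label{eq:rec}
z_{k+1}=z_k-\eta P_k(Hz_k+\varphi_k),\qquad\norm{\varphi_k}\le\frac{\norm{z_k}}{16t}+fw^k,
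\end{equation}
where $\varphi_k$ is determined by $P_0,\dots,P_{k-1}$.
\begin{enumerate}
\item[(a)] The variable $D=\max_{k\le T}w^{-k}\norm{z_k-(I-hH)^kz_0}$ satisfies $(\E D^2)^{1/2}\le\frac14\norm{z_0}+Ctf$.
\item[(b)] If $f=0$ and $1\le s\le w$, then
\[
\Prob\Big(\max_{k\le T}\norm{z_k}\le s^T\norm{z_0}\ \text{ and }\ \max_{k\le T}s^{-k}\norm{z_k}>8\norm{z_0}\Big)\le\frac p{16}.
\]
\end{enumerate}
\end{lemma}

We use it to show that the iterates have a fair chance of leaving a ball before their gradient collapses.

\begin{lemma}\label{lem:esc}
Start \eqref{eq:alg} at a point $x$ whose gradient $g$ and Hessian $H$ satisfy $0<\norm g\le\eps$ and $\lambda_{\min}(H)=-\gamma\le-\gamma_0$. Put
\[
r_0=\frac{\gamma_0}{32\rho\chi},\qquad r=\min\big\{r_0,\ c_1\sqrt p\,\kappa he^\chi\norm g\big\},\qquad\beta=\frac{c_2\sqrt p\,\gamma_0}{\chi}\,e^{-\chi}r.
\]
Let $\sigma_r$ be the first $n$ with $\norm{x_n-x}>r/2$, and $\sigma_\beta$ the first $n$ with $\norm{g_n}\le\beta$. Then, with $T$ as in \eqref{eq:T},
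\[
\Prob\big(\sigma_r\le\min\{T+1,\sigma_\beta\}\big)\ge p/16.
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the closed ball of radius $r$ about $x$. On $\mathcal B$ the Hessian is within $\rho r\le1/(16t)$ of $H$. Take a further independent copy $P_*$ of $P$, and put $\delta=-\eta P_*g$. Run the iteration with the same projections $P_0,P_1,\dots$ from $y_0=x$ and from $y_0'=x+\delta$. Then $(y_k)$ has the law of $(x_k)$, and $(y_k')$ has the law of $(x_{k+1})$. Let $\mathcal S$ be the event that $y_k,y_k'\in\mathcal B$ for all $k\le T$. Steps 1--3 show that $\Prob(\mathcal S^c)\ge p/4$.

\emph{Step 1: the linear term.} Let $H_k=\nabla^2F(y_k)$ if $y_k\in\mathcal B$, and $H_k=H$ otherwise. Define $A_0=I$ and $A_{k+1}=(I-\eta P_kH_k)A_k$. Apply Lemma~\ref{lem:lin}(a) with $f=0$ and $z_0$ a unit eigenvector for $-\gamma$. By Chebyshev's inequality, $\norm{A_T}\ge w^T/2$ with probability at least $3/4$.

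Let $\nu$ be a leading unit right singular vector of $A_T$, chosen measurably. Then $\norm{A_T\delta}\ge\norm{A_T}\,|\nu^T\delta|$. The pair $(A_T,\nu)$ is independent of $P_*$. Given this pair, \eqref{eq:sb} shows that $|\nu^T\delta|\ge\kappa h\norm g$ with probability at least $p$. Also $\E\norm\delta^2=\eta h\norm g^2$. By Markov's inequality, there is an event $\mathcal G$ of probability at least $3p/8$ on which
\begin{equation}\label{eq:good}
w^{-T}\norm{A_T\delta}\ge\tfrac12\kappa h\norm g,\qquad\norm\delta\ge\kappa h\norm g,\qquad\norm\delta^2\le2\eta h\norm g^2/p.
\end{equation}

\emph{Step 2: the remainder.} Condition on a value of $P_*$ with $\norm\delta\ge\kappa h\norm g$. Then $2r\le w^T\norm\delta$, so there is $s\in[1,w]$ with $s^T\norm\delta=\max\{\norm\delta,2r\}$. Since $\delta$ lies in the range of $P_*$, we have $\delta^TH\delta\le L\norm\delta^2$.

While both trajectories stay in $\mathcal B$, their difference solves \eqref{eq:rec} with $f=0$. Continue this solution with $\varphi_k=0$ afterwards. By Lemma~\ref{lem:lin}(b), outside an event of probability $p/16$, the event $\mathcal S$ implies $\norm{y_k'-y_k}\le8s^k\norm\delta$ for all $k\le T$. The Taylor remainder
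\[
\psi_k=\nabla F(y_k')-\nabla F(y_k)-\nabla^2F(y_k)(y_k'-y_k)
\]
then satisfies
\[
\norm{\psi_k}\le32\rho s^{2k}\norm\delta^2\le fw^k,\qquad f:=32\rho\big(\norm\delta^2+4r^2w^{-T}\big),
\]
because $s^{2k}w^{-k}$ is largest at $k=0$ or $k=T$. Define $R_0=0$ and
\[
R_{k+1}=R_k-\eta P_k\big(H_kR_k+\psi_k\mathbf 1\{\norm{\psi_k}\le fw^k\}\big).
\]
By Lemma~\ref{lem:lin}(a), $w^{-T}\norm{R_T}\le Ctf/\sqrt p$ outside a second event of probability $p/16$. On $\mathcal S$, outside the two exceptional events, we have $y_T'-y_T=A_T\delta+R_T$.

\emph{Step 3: comparison.} Suppose that $\mathcal S$ and $\mathcal G$ occur and neither exceptional event does. Using $\rho tr\le1/16$ and \eqref{eq:good}, we obtain
\[
\tfrac12\kappa h\norm g\le2rw^{-T}+\frac{Ctf}{\sqrt p}\le\frac{Cre^{-\chi}}{\sqrt p}+\frac{C\rho t\,\eta h\norm g^2}{p^{3/2}}.
\]
The first term on the right is at most $Cc_1\kappa h\norm g$. Since $\rho t\norm g\le2\chi\gamma_0\le2\chi\kappa L$ and $\chi\sqrt p\ge1$, the second is at most $Cc_0\kappa h\norm g$. This is a contradiction for small $c_0,c_1$. Hence $\Prob(\mathcal S^c)\ge3p/8-p/8=p/4$. It follows that $(x_n)$ leaves $\mathcal B$ by time $T+1$ with probability at least $p/8$.

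\emph{Step 4: the gradient.} We have $\beta<\norm g$, so $\sigma_\beta\ge1$. On $\{\sigma_\beta<\sigma_r\}$, condition on the past at time $\sigma_\beta$. Up to the exit from $\mathcal B$, the displacement $z_k=x_{\sigma_\beta+k}-x_{\sigma_\beta}$ solves \eqref{eq:rec} with $z_0=0$ and $f=\beta$. To exit, it must exceed $r/2$. By Lemma~\ref{lem:lin}(a), this happens within $T$ steps with probability at most
\[
(Cw^Tt\beta/r)^2\le Cc_2^2p\le p/16,
\]
for small $c_2$. Subtracting this from $p/8$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
T_0=\frac{3\chi}{h\gamma_0},\qquad\bar g=\frac{r_0}{2\eta T_0}=\frac{\theta\eps}{192\chi^2},\qquad\Delta_0=\frac{p\,r_0^2}{1280\,hT_0}.
\]
Then $T+1\le T_0$ in Lemma~\ref{lem:esc}, and $hT_0\ge\eta$. We use a potential that penalizes very small gradients:
\[
V(x)=F(x)+\frac{\Delta_0}{4\chi}\log_+\frac{\bar g}{\norm{\nabla F(x)}}.
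\]
Start from a point $x$ that is neither critical nor $\eps$-stationary, with gradient $g$. There are three cases.

\emph{Case 1: $\norm g>\eps$.} By \eqref{eq:drop}, $\norm{g_1}\ge\bar g$. So \eqref{eq:desc} gives $\E V(x_1)\le F(x)-h\eps^2/2$.

Otherwise Lemma~\ref{lem:esc} applies. By \eqref{eq:drop}, $\norm{g_n}\ge\theta\beta/3$ for all $n\le\sigma_\beta$.

\emph{Case 2: $\norm g\le\eps$ and $r=r_0$.} Let $\sigma=\min\{T+1,\sigma_\beta\}$. Lemma~\ref{lem:esc} and \eqref{eq:loc} give $\E F(x_\sigma)\le F(x)-\Delta_0$. Furthermore,
\[
\frac{\bar g}{\norm{g_\sigma}}\le\frac{3\bar g}{\theta\beta}=\frac{e^\chi}{2c_2\sqrt p}\le e^{2\chi}.
\]
Hence $\E V(x_\sigma)\le F(x)-\Delta_0/2$.

\emph{Case 3: $\norm g\le\eps$ and $r<r_0$.} Put $\hat g=r/(2\eta T_0)\le\bar g$. By \eqref{eq:Gamma},
\[
\frac{\hat g}{\norm g}=\frac{c_1\sqrt p\,\kappa\theta^2\eta\gamma_0}{6\chi}\,e^\chi\ge e^{\chi/2},\qquad
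\frac{3\norm g}{\theta\beta}=\frac{3\chi}{c_1c_2\,p\,\kappa\theta^2\eta\gamma_0}\le e^{p\chi/64}.
\]
Let $\sigma$ be the least of $T+1$, $\sigma_\beta$ and the first $n$ with $\norm{g_n}\ge\hat g$. To travel further than $r/2$ in at most $T_0$ steps, the iteration must use a gradient of norm at least $\hat g$. So Lemma~\ref{lem:esc} gives $\norm{g_\sigma}\ge\hat g$ with probability at least $p/16$. On that event the logarithm in $V$ falls by at least $\chi/2$. It never rises by more than $p\chi/64$. Its mean therefore falls by at least $p\chi/64$. Since $F$ does not increase, $\E V(x_\sigma)\le V(x)-p\Delta_0/256$.

In every case the mean of $V$ falls by at least $\lambda$ times the greatest possible length of the block, where
\[
\lambda=\frac{p\Delta_0}{256\,T_0}=\frac{c\,p^2h\eps^2}{\chi^4}\le\frac{h\eps^2}2.
\]
Concatenate such blocks until one ends at an $\eps$-stationary point. Since $V\ge\inf F$, the strong Markov property gives
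\begin{equation}\label{eq:final}
\E\tau_\eps\le\frac{V(x_0)-\inf F}\lambda\le\frac{C\chi^4\,(F(x_0)-\inf F)}{p^2h\eps^2}+\frac{192}{p\,h\gamma_0}\log_+\frac\eps{\norm{g_0}}.
\end{equation}
Substituting $h=\theta\eta$ from \eqref{eq:par} gives $\mathcal N$.

For the last assertion, continue the construction indefinitely. Whenever a block ends at an $\eps$-stationary point, drop the logarithmic term from the potential and wait. Resume the blocks when an iterate falls under Case 1 or Case 2. The bounds in those two cases start from $F(x)$ rather than $V(x)$, and $F$ does not increase while we wait. So the right side of \eqref{eq:final} bounds the expected total length of all blocks.

While we wait, each iterate is either $\eps$-stationary or in Case 3. A step from the first kind has length at most $\eta\eps\le\gamma_0/(2\rho)$. A step from the second kind has length at most $r_0e^{-\chi}/(c_1\sqrt p\,\kappa\theta)\le r_0e^{-\chi/2}$. Hence a waiting iterate with index $n\le e^{\chi/2}$ lies within $\gamma_0/\rho$ of the latest $\eps$-stationary one. Its gradient is at most $\eps$ and its Hessian is at least $-2\gamma_0I$, so it is $4\eps$-stationary.
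\end{proof}

\begin{remark}
For the directions in Proposition~\ref{prop:ex}(e), $\kappa$ and $p$ are absolute constants. Thus one fixed list of $O(d)$ directions works for all admissible objectives at once. Apart from the term for a nearly critical start, it needs $\widetilde O(dL(F(x_0)-\inf F)\eps^{-2})$ directional derivatives. Up to logarithms, this is the bound that \eqref{eq:desc} gives for merely finding a small gradient. It also matches perturbed gradient descent \cite{Jin21} when a gradient is counted as $d$ derivatives. Accelerated methods have a better dependence on $\eps$ \cite{JNJ18}, and we make no claim of optimality among all algorithms. For Proposition~\ref{prop:ex}(d), where a step changes at most two coordinates, the bound is polynomial in $d$, although of high degree.
\end{remark}

\subsection{Methods without Phase Retrieval}

\begin{theorem}\label{thm:lower}
Suppose that $\mathcal P$ does not do phase retrieval.
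\begin{enumerate}
\item[(a)] There are an objective with $L=\rho=1$ and a non-critical point from which both \eqref{eq:alg}, for every $0<\eta<1$, and \eqref{eq:mod}, for every $h>0$, converge almost surely to a critical point with $\lambda_{\min}(\nabla^2F)=-1$.
\item[(b)] For every $\eps$ below an absolute constant there is a smooth $F$ with $\norm{\nabla^2F}\le1$, $\rho=1$ and $\sup F-\inf F\le1$ such that, for every $0<\eta\le1$ and every $\norm{x_0}\le1$,
\[
\norm{\nabla F(x_0)}>\eps\qquad\text{and}\qquad\Prob\big(\tau_\eps\ge h^{-1}\exp(c\eps^{-1/4})\big)\ge1-\eps.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:equiv} there are orthonormal vectors $a,b$ with $a^TPb=0$ on $\mathcal P$.

(a) Take $F(x)=\frac12(a^Tx)^2+\cos(b^Tx)$ and start at $a$. Then $b^Tx_n=0$ for all $n$, while $s_n=a^Tx_n$ is positive with $\E s_n=(1-h)^n$. So $\sum s_n<\infty$, and $x_n$ converges to a point orthogonal to $a$ and $b$. For the SDE we have $b^TG(a)=0$. The solution therefore satisfies $b^TX=0$ and
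\[
dX=-(1+\tfrac h2)\,s\,a\,dt+\sqrt h\,s\,G(a)\,dW,\qquad s=a^TX.
\]
Here $s$ is a geometric Brownian motion that almost surely decays exponentially, and the same conclusion follows.

(b) We use the mechanism of \cite{Du17}, in which the delay at one saddle multiplies the delay at the next. A planar example for gradient descent is given in \cite{Zuo20}. Here the saddles sit at the corners of a rectangular spiral, whose sides the noise cannot cross.

\emph{The objective.} Let $N$ be large. Let $v_k\in\R^2$ be the first coordinate vector rotated by $k$ right angles, and put $\ell_k=10(2N-k)$ and $Q_{k+1}=Q_k+\ell_kv_k$ for $0\le k\le N$. Near the $k$th side, write a point as $Q_k+zv_k+yv_{k+1}$, and let $\mathcal R_k$ be the rectangle $-3<z<\ell_k+3$, $|y|<3$. Non-consecutive sides are at least $20$ apart, so only consecutive rectangles meet. Their coordinates are related by $z'=y$ and $y'=\ell_k-z$. Choose $Q_0$ so that the origin is the point $(z,y)=(2,1)$ of $\mathcal R_0$.

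On $\mathcal R_k$ define
\[
\Psi=U_k(z)+\tfrac12K_k(z)\,y^2.
\]
Here $U_k'=-z$ for $z\le3$, $U_k'=-16(\ell_k-z)$ for $z\ge\ell_k-3$, and $-48\le U_k'\le-3$ in between. The function $K_k$ is nonincreasing, equals $16$ for $z\le\ell_k-4$, and equals $-1$ for $z\ge\ell_k-3$. Both are smooth, with their first three derivatives bounded by an absolute constant. Fix $U_0(0)=0$ and $U_{k+1}(0)=U_k(\ell_k)$. The definitions then agree on overlaps, and $|\Psi|\le CN^2$.

Multiply $\Psi$ by a cutoff that is supported in the union of the rectangles, equals $1$ within maximum-norm distance $5/2$ of the spiral, and has its first three derivatives bounded by an absolute constant. With $\Lambda=CN^2$, the function $F(x)=\Psi(a^Tx,b^Tx)/\Lambda$ satisfies the required bounds. Take $N=\lfloor c\eps^{-1/4}\rfloor$ with $c$ so small that $\Lambda^{-1}>\sqrt\eps$.

Consider the strips $0\le z\le\ell_k$, $0\le y\le2$. At each of their points, either $-\partial_z\Psi\ge1$, which holds for $1\le z\le\ell_k-1$, or $\nabla^2\Psi$ has the eigenvalue $-1$. So no point lying over a strip is $\eps$-stationary. The starting point lies over the first strip with $1\le z\le3$, and hence $\norm{\nabla F(x_0)}>\eps$.

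\emph{The dynamics.} Since $a^TPb=0$, one step acts as
\[
z\mapsto z-\alpha_n\,\partial_z\Psi,\qquad y\mapsto\big(1-\alpha_n'K_k(z)\big)\,y,
\]
where $\alpha_n,\alpha_n'$ are the numbers $\eta\,a^TP_na/\Lambda$ and $\eta\,b^TP_nb/\Lambda$, in an order fixed by the parity of $k$. Call the partial sums of these last two sequences the \emph{clocks}, and call $t=nh/\Lambda$ the \emph{time}. A random variable $\xi\in[0,1]$ satisfies $\E e^{s\xi}\le\exp((e^s-1)\E\xi)$. Use this with $s=\pm1/10$ in the maximal inequality for nonnegative supermartingales. With probability at least $1-4e^{-\Lambda/10}\ge1-\eps$, both clocks stay within $1+t/10$ of $t$ at all times. We work on this event.

Steps have length $O(1/\Lambda)$. Consequently $y$ and $\ell_k-z$ stay nonnegative, and $z$ is nondecreasing. Let $t_k$ be the first time at which $z\ge\ell_k-4$ in the $k$th strip. We show by induction that the iterates stay over the strips until $t_k$, that $t_k\ge4^kt_0$, and that $y\le e^{-4t_k}$ at time $t_k$. If some $t_k$ is infinite, the same argument shows that they stay there forever.

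Before $t_0$ we have $|\partial_z\Psi|\le48$ and $K_0=16$. So $t_0\ge cN$, which is large, and at that time $y\le2\exp(-16(0.9t_0-1))\le e^{-4t_0}$.

Suppose that the claim holds for some $k<N$. Between times $t_k$ and $4t_k$, each clock advances by at most $3.5t_k+2\le4t_k$. Since $K_k\ge-1$, we have $y\le1$ throughout this period, and so $t_{k+1}\ge4t_k$. By time $2t_k$ each clock has advanced by more than $3$, so $z\ge\ell_k-1$. The point is then in the next strip, with $0\le y'\le1$. From then until $t_{k+1}$ we have $K_{k+1}=16$, so at time $t_{k+1}$,
\[
y'\le\exp\big(-16(0.9t_{k+1}-2.2t_k-2)\big)\le e^{-4t_{k+1}}.
\]
This completes the induction. Hence $\tau_\eps\ge\Lambda t_N/h\ge4^N/h$.
\end{proof}

\begin{remark}
Part (b) holds at every point of a ball, so random initialization in that ball does not help. It applies to stochastic coordinate descent with any batch size, and confirms for a fixed stepsize the slow behaviour anticipated in \cite{CLL23}. It also applies to random sign directions, and to every unbiased rank-one method with at most $2d-2$ directions.
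\end{remark}

\section{Discussion}\label{sec:disc}

The gradient flow is the same for all the methods considered here, and at a given rank and stepsize so is the mean-square stability bound of \cite{DHZ23}. Their worst-case behaviour at saddles nevertheless differs by an exponential factor. The diffusion matrix of the modified equation identifies the two classes exactly, through Proposition~\ref{prop:equiv}(iii).

Some questions remain. We have not optimized the powers of $p$ in Theorem~\ref{thm:main}, and these matter for sparse directions. The saddles in Theorem~\ref{thm:lower} are degenerate when $d>2$, which leaves open the complexity of the $d+1$ simplex directions on objectives with well-conditioned saddles. We have also assumed exact directional derivatives and independent sampling. Finite differences and reshuffled directions would each need a further argument.

\appendix
\section{Estimates for the Linear Recursion}

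We prove Lemma~\ref{lem:lin}. Part (b) is a stochastic counterpart of the convexity estimates for evolution equations in \cite{AN63}.

\emph{A maximal inequality.} Let $B$ be a matrix with $\norm B\le1$, and let $\xi_0,\dots,\xi_{T-1}$ be square-integrable martingale differences. Then
\begin{equation}\label{eq:max}
\E\max_{n\le T}\Big\|\sum_{k<n}B^{n-1-k}\xi_k\Big\|^2+\E\max_{n\le T}\Big\|\sum_{k\ge n}B^{k+1-n}\xi_k\Big\|^2\le20\,\E\sum_k\norm{\xi_k}^2.
\end{equation}
We follow \cite{HS01}. By Sz.-Nagy's dilation theorem, there is a unitary operator $U$ on a larger Hilbert space such that $B^j\xi$ is the orthogonal projection of $U^j\xi$ for all $j\ge0$. The two sums are thus bounded in norm by $\norm{\sum_{k<n}U^{-k}\xi_k}$ and $\norm{\sum_{k\ge n}U^k\xi_k}$. The first of these comes from a martingale and the second from a difference of two values of a martingale. Doob's inequality gives \eqref{eq:max}.

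\emph{The size of the noise.} Take $s=w$ in part (a). Put $\tilde z_k=s^{-k}z_k$, $\tilde\varphi_k=s^{-k}\varphi_k$ and $B=s^{-1}(I-hH)$. By Lemma~\ref{lem:basic}, $0\preceq B\preceq(w/s)I$. In both parts $\norm{\tilde\varphi_k}\le\norm{\tilde z_k}/(16t)+f$, and
\begin{equation}\label{eq:split}
\tilde z_{k+1}=B\tilde z_k-s^{-1}h\tilde\varphi_k+\xi_k,\qquad\xi_k=-s^{-k-1}(\eta P_k-hI)(Hz_k+\varphi_k).
\end{equation}
The $\xi_k$ are bounded martingale differences. With $\zeta_k=P_k(Hz_k+\varphi_k)$, the conditional mean of $\norm{\xi_k}^2$ is at most that of $s^{-2k-2}\eta^2\norm{\zeta_k}^2$.

Let $q_k=z_k^THz_k$. Since $\zeta_k^THz_k=\norm{\zeta_k}^2-\zeta_k^TP_k\varphi_k$ and $\eta L\le1/2$,
\[
q_{k+1}=q_k-2\eta\,\zeta_k^THz_k+\eta^2\zeta_k^TH\zeta_k\le q_k-\eta\norm{\zeta_k}^2+2\eta\norm{P_k\varphi_k}^2.
\]
Write $\tilde q_k=s^{-2k}q_k\ge-\gamma\norm{\tilde z_k}^2$. Multiplying by $s^{-2k-2}$ and using $1-s^{-2}\le2h\gamma$, we find
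\[
\eta s^{-2k-2}\norm{\zeta_k}^2\le\tilde q_k-\tilde q_{k+1}+2h\gamma^2\norm{\tilde z_k}^2+2\eta\norm{P_k\tilde\varphi_k}^2.
\]
For a stopping time $1\le\sigma\le T$, put $S=\E\sum_{k<\sigma}\norm{\xi_k}^2$ and $Z_\sigma=\max_{k<\sigma}\norm{\tilde z_k}$. Summing gives
\[
S\le\eta\Big(L\norm{z_0}^2+\gamma\,\E\norm{\tilde z_\sigma}^2+2h\,\E\sum_{k<\sigma}\big(\gamma^2\norm{\tilde z_k}^2+\norm{\tilde\varphi_k}^2\big)\Big).
\]
By \eqref{eq:split}, $\norm{\tilde z_\sigma}\le3Z_\sigma+hf+\norm{\xi_{\sigma-1}}$. The last term contributes at most $3\eta\gamma S$, which we absorb on the left. Since $1/t\le\gamma\le L$, $\gamma t\le2\chi$ and $\eta\le t$, we conclude that
\begin{equation}\label{eq:QV}
S\le C\big(\eta L\chi\,\E Z_\sigma^2+t^2f^2\big).
\end{equation}

\emph{Part (a).} Let $Z=\max_{k\le T}\norm{\tilde z_k}$. Here $\norm B\le1$, so $Z\le\norm{z_0}+D$. Solving \eqref{eq:split} gives
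\[
D\le\frac Z{16}+tf+\max_n\Big\|\sum_{k<n}B^{n-1-k}\xi_k\Big\|.
\]
Apply \eqref{eq:max} and \eqref{eq:QV}, and note that $\eta L\chi\le c_0$. For small $c_0$ we obtain
\[
(\E D^2)^{1/2}\le\tfrac18\big(\norm{z_0}+(\E D^2)^{1/2}\big)+Ctf.
\]
As $D$ is bounded, this proves (a).

\emph{Part (b).} We may assume $z_0\ne0$. Let $\Pi$ be the spectral projection of $B$ for the eigenvalues greater than $1$. Solve \eqref{eq:split} forwards from $0$ on the kernel of $\Pi$, and backwards from $T$ on its range. Only powers of contractions occur, and we obtain
\[
Z\le\norm{z_0}+\norm{\tilde z_T}+\frac Z{16}+\mathcal M,
\]
where
\[
\mathcal M=\max_n\Big\|\sum_{k<n}B^{n-1-k}(I-\Pi)\xi_k\Big\|+\max_n\Big\|\sum_{k\ge n}B^{n-1-k}\Pi\xi_k\Big\|.
\]
On the event in (b) we have $\norm{\tilde z_T}\le\norm{z_0}<Z/8$, so $\mathcal M\ge Z/2$. We also have $Z\le2e^\chi\norm{z_0}$. Hence $R<Z\le2R$ for one of at most $2\chi$ values $R=2^j\norm{z_0}$ with $j\ge3$.

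Fix such an $R$. Let $\sigma$ be the first $k$ with $\norm{\tilde z_k}>2R$, or $T$ if there is none. Then $Z_\sigma\le2R$. On $\{Z\le2R\}$, the value of $\mathcal M$ is unchanged when $\xi_k$ is replaced by $\xi_k\mathbf 1\{k<\sigma\}$. By \eqref{eq:max}, \eqref{eq:QV} and Chebyshev's inequality,
\[
\Prob(Z\le2R,\ \mathcal M\ge R/2)\le C\eta L\chi.
\]
Summing over $R$ bounds the probability in (b) by $C\eta L\chi^2=Cc_0p$. This is at most $p/16$ for small $c_0$. \qed

\end{document}
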